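\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{titlesec}
\usepackage{hyperref}

\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{\thesubsubsection}{1em}{}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cCrit}{c_{\mathrm{crit}}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\begin{document}

\title{On Extrapolation for Gradient Descent and\\ the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of Luner and Grimmer's theorem on extrapolating gradient descent in smooth convex optimization. The theorem states that after $N$ steps of size $h/L$ with $h\in(0,1]$, the point $x_0+c(x_N-x_0)$ has worst-case objective gap exactly $LD^2/(4Nhc+2)$ for all $c$ between one and a critical factor. The original argument verifies a semidefinite certificate through a determinant recursion and computer algebra. We show that after a rescaling of the iterates, a telescoping sum and the Cauchy--Schwarz inequality suffice. The proof covers every $N$, $h$, and $c$ in the original statement and yields a stronger guarantee, valid against any comparison point. Separately, we find the leading asymptotics of the critical factor and prove that it cannot be enlarged when $h=1$.
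\end{abstract}

\section{Introduction}\label{Sect:Intro}
The best point to report at the end of a first-order method need not be one that the method visited. Averages of the iterates are the usual output in nonsmooth optimization. For smooth problems, Luner and Grimmer~\cite{LG} found that one should move in the opposite direction. Let $f\colon\R^m\to\R$ be convex with $L$-Lipschitz gradient, and run $N\geq1$ steps of gradient descent,
\begin{equation}\label{Eqn:GD}
    x_{k+1}=x_k-\frac hL\nabla f(x_k)\ ,
\end{equation}
with a constant stepsize $h\in(0,1]$. A short calculation with Huber functions in~\cite{LG} shows that averaging these iterates only hurts the worst case. The main theorem of that paper, which is our subject here, concerns the \emph{simple extrapolation}
\begin{equation}\label{Eqn:Extrap}
    x_\sigma=x_0+c(x_N-x_0)\ ,\qquad c\geq1\ .
\end{equation}
If $x_0$ is at distance $D$ from a minimizer, the worst-case objective gap at $x_\sigma$ equals $LD^2/(4Nhc+2)$ for all $c$ up to the largest root $\cCrit$ of a rational function $\psi_N$. Taking $c=\cCrit$ is worth on the order of $\sqrt{N/\log N}$ additional steps.

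In~\cite{LG}, the function $\psi_N$ emerges as a factor of a determinant. The proof assembles a dual certificate of order $N+2$, splits its main block into two matrices to handle $h$, computes all leading principal minors of the dense one by a three-term recursion, and concludes with Sylvester's criterion and a Schur complement. Two of the identities involved are checked in \texttt{Mathematica}. This raises the question:
\begin{quote}
    \emph{Is there an argument, short enough to check by hand, that proves the extrapolation guarantee all the way up to $\cCrit$ and explains this threshold?}
\end{quote}
We give one. In suitable variables, $\psi_N(c)\geq0$ is exactly the condition under which the Cauchy--Schwarz inequality bounds the loss from extrapolating by the slack accumulated during the run.

Without extrapolation ($c=1$), the tight rate is due to Drori and Teboulle~\cite{DT}, whose performance estimation certificate is the one generalized in~\cite{LG}. Simpler treatments of that case are now available. Teboulle and Vaisbourd~\cite{TV} gave an elementary analysis, and Yoon et al.~\cite{Yoon} converted the certificate for $h=1$ into a Lyapunov proof. Berg Thomsen et al.~\cite{Simple} found a short potential argument for the closely related proximal point method. Condat and Richt\'arik~\cite{CR} bound the last iterate of stochastic methods using a Moreau envelope as the potential, an idea they credit to Grimmer and Shen.

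For $c>1$, the closest subsequent work we know is that of Liu~\cite{Liu}, whose focus is the gradient norm. Liu's potential function also gives the objective gap $LD^2/(4Nhc+2)$, but for a much smaller range of factors: for one extrapolation with $h=1$, \cite[Theorem 2]{Liu} allows $c-1$ up to about $1/(N\sqrt{\log N})$. We know of no proof other than the original that reaches $\cCrit$.

\subsection{Our Contributions}
Our primary contribution is a new proof of the Luner--Grimmer theorem. It goes through the following stronger statement, formalized in Theorem~\ref{Thm:Main}.

\begin{theorem}[Informal, Extrapolation Against Any Comparison Point]
For any $h\in(0,1]$, $c\in[1,\cCrit]$, and $z\in\R^m$,
\[
    f(x_\sigma)\leq f(z)+\frac{L\|x_0-z\|^2}{4Nhc}\ .
\]
A suitable $z$ between $x_0$ and a minimizer gives the tight rate $LD^2/(4Nhc+2)$.
\end{theorem}

Two observations make the proof short. First, the displayed bound depends on $h$ and $L$ only through $h/L$, so it is enough to prove it for $h=L=1$. Second, after each iterate is divided by the corresponding iterate of the worst-case Huber instance, the inequalities for the individual steps telescope. We combine those inequalities with the multipliers of~\cite{DT,LG}; the two observations replace all of the matrix analysis that followed there.

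The same variables give two supplementary results, neither of which is needed for the main proof. We show $\cCrit-1\sim1/\sqrt{N\log N}$, where~\cite{LG} placed the leading constant between $1/\sqrt2$ and $1$. We also prove that for $h=1$ the rate fails for every $c>\cCrit$, as observed numerically in~\cite{LG}.

\paragraph{Outline.} Section~\ref{Sect:Prelim} records the elementary facts we use. Section~\ref{Sect:Main} states the results and proves the main theorem. The two supplementary results are proven in the appendix.

\section{Preliminaries}\label{Sect:Prelim}
We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz in the Euclidean norm. We rely on one textbook fact~\cite[Theorem 2.1.5]{Nesterov}: a convex $L$-smooth $f$ satisfies, for all $x,y\in\R^m$,
\begin{equation}\label{Eqn:Smooth}
    \frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\ \leq\ f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ \leq\ \frac L2\|x-y\|^2\ .
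\end{equation}
When $L=1$, we use the common shorthand (see, e.g.,~\cite{Kim})
\[
    x^+=x-\nabla f(x)\ ,\qquad f^+(x)=f(x)-\tfrac12\|\nabla f(x)\|^2\ .
\]
Expanding the square turns the left inequality of~\eqref{Eqn:Smooth} into
\begin{equation}\label{Eqn:Plus}
    f^+(x)-f^+(y)\leq\ip{\nabla f(x)}{x^+-y^+}\ .
\end{equation}
We also need two identities for vectors $u,v$ and scalars $s,t$. Both follow by expanding the left side and substituting $2\ip uv=\|u\|^2+\|v\|^2-\|v-u\|^2$:
\begin{align}
    2\ip{(1+s)u-sv}{(1+t)v-tu}&=(1+s-t)\|u\|^2+(1-s+t)\|v\|^2\nonumber\\
    &\qquad-(1+s+t+2st)\|v-u\|^2\ ,\label{Eqn:Id1}\\
    \|(1+t)v-tu\|^2&=(1+t)\|v\|^2-t\|u\|^2+t(1+t)\|v-u\|^2\ .\label{Eqn:Id2}
\end{align}

\section{Extrapolation Guarantees Follow from Cauchy--Schwarz}\label{Sect:Main}
For $c\geq1$ and $k=0,\dots,N-1$, define the positive numbers
\[
    A=2Nc+1\ ,\qquad B=A-2N\ ,\qquad w_k=A+2k(A-k-1)=2Nc+4Nck-2k^2+1\ .
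\]
In this notation, the function of Luner and Grimmer is
\begin{equation}\label{Eqn:psi}
    \psi_N(c)=1-(c-1)AB\sum_{k=0}^{N-1}\frac1{w_k}\ .
\end{equation}
Each $w_k$ is affine in $c$ and positive on $[1,\infty)$, so $(c-1)/w_k$ is increasing there, while $A$ and $B$ increase without bound. Hence $\psi_N$ decreases strictly from $1$ to $-\infty$ on $[1,\infty)$. Denoting its largest root by $\cCrit$, a factor $c\geq1$ has $\psi_N(c)\geq0$ exactly when $c\leq\cCrit$.

\subsection{Convergence Guarantees and Their Range of Validity}
The bound~\eqref{Eqn:Rate} below and its tightness constitute \cite[Theorem 4.1]{LG}. The proof is given in Section~\ref{SubSect:Proof}.

\begin{theorem}\label{Thm:Main}
Let $f$ be convex and $L$-smooth, $N\geq1$, $h\in(0,1]$, and $c\in[1,\cCrit]$. Then the point $x_\sigma$ defined by~\eqref{Eqn:GD} and~\eqref{Eqn:Extrap} satisfies
\begin{equation}\label{Eqn:Comparison}
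    f(x_\sigma)\leq f(z)+\frac{L\|x_0-z\|^2}{4Nhc}\qquad\forall z\in\R^m\ .
\end{equation}
If $f$ has a minimizer $x_\star$ and $D=\|x_0-x_\star\|$, then
\begin{equation}\label{Eqn:Rate}
    f(x_\sigma)-f(x_\star)\leq\frac{LD^2}{4Nhc+2}\ .
\end{equation}
For every $L,D>0$, some instance attains equality in~\eqref{Eqn:Rate}.
\end{theorem}

The size of the gain depends on the size of $\cCrit$. The following estimate is proven in Appendix~\ref{App:Size}.

\begin{proposition}\label{Prop:Size}
Let $H_N=\sum_{k=0}^{N-1}\frac1{k+1}$ and $J_N=\sum_{k=0}^{N-1}\frac1{2k+1}$. Then
\begin{equation}\label{Eqn:cCrit}
    \cCrit=1-\frac1{4N}+\sqrt{\frac1{16N^2}+\frac1{2NS}}\qquad\text{for some } S \text{ with } J_N\leq S\leq\min\{H_N,\ J_N+\tfrac12\}\ .
\end{equation}
Moreover, $(\cCrit-1)\sqrt{N\log N}\to1$, and $\cCrit>1+1/(4\sqrt{N\log N})$ for all $N\geq2$.
\end{proposition}

Substituting the last factor into Theorem~\ref{Thm:Main} recovers the explicit rate in \cite[Theorem 1.2]{LG}.

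\begin{corollary}
For $N\geq2$, $h\in(0,1]$, and $c=1+1/(4\sqrt{N\log N})$, the worst-case objective gap at $x_\sigma$ is exactly $LD^2/\big(4Nh+h\sqrt{N/\log N}+2\big)$.
\end{corollary}

Finally, no threshold larger than $\cCrit$ is valid for all $h\in(0,1]$. This is proven in Appendix~\ref{App:Sharp}.

\begin{proposition}\label{Prop:Sharp}
For $h=1$, any $N\geq1$, and any $c>\cCrit$, the bound~\eqref{Eqn:Rate} fails for some convex $1$-smooth function on $\R^2$ and some $x_0$.
\end{proposition}

\subsection{Proof of Theorem~\ref{Thm:Main}}\label{SubSect:Proof}
The first three steps prove~\eqref{Eqn:Comparison}. The fourth deduces~\eqref{Eqn:Rate} and its tightness.

\subsubsection{Reduction to Unit Steps.}
The function $\frac hLf$ is $h$-smooth and hence $1$-smooth. Gradient descent on it with unit steps produces the same iterates as~\eqref{Eqn:GD}. It therefore suffices to prove~\eqref{Eqn:Comparison} for $h=L=1$, where $x_{k+1}=x_k^+$. Fix $z$. After translating the domain and adding a constant to $f$, we may assume $z^+=0$ and $f^+(z)=0$. This means $\nabla f(z)=z$ and $f(z)=\frac12\|z\|^2$.

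\subsubsection{One Inequality for Each Step.}
For $k=0,\dots,N$, let
\[
    u_k=\frac{x_k}{A-k}\ ,\qquad r_k=\frac{ck}{A-k}\ ,\qquad\text{so that}\qquad r_kx_k=ck\,u_k\ .
\]
Since $A-N\geq cN$, we have $0=r_0\leq r_1\leq\dots\leq r_N\leq1$. Set $V_0=0$ and $V_k=r_kf^+(x_{k-1})$ for $k\geq1$. Given any point $x$ and any $r\geq r_k$, add~\eqref{Eqn:Plus} for $y=z$ with weight $r-r_k$ to~\eqref{Eqn:Plus} for $y=x_{k-1}$ with weight $r_k$ (omitted if $k=0$). This gives
\begin{equation}\label{Eqn:Basic}
    rf^+(x)-V_k\leq\ip{\nabla f(x)}{rx^+-r_kx_k}\ .
\end{equation}
For $k<N$, take $x=x_k$ and $r=r_{k+1}$. Then, by~\eqref{Eqn:Id1} with $s=A-k-1$ and $t=k$,
\begin{align}
    2V_{k+1}-2V_k&\leq2\ip{x_k-x_{k+1}}{r_{k+1}x_{k+1}-r_kx_k}\nonumber\\
    &=2c\,\ip{(A-k)u_k-(A-k-1)u_{k+1}}{(k+1)u_{k+1}-ku_k}\nonumber\\
    &=c(A-2k)\|u_k\|^2-c(A-2k-2)\|u_{k+1}\|^2-cw_k\|u_{k+1}-u_k\|^2\ .\label{Eqn:Step}
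\end{align}
For $k=N$, take $x=x_\sigma$ and $r=1$, and write $g=\nabla f(x_\sigma)$. Then, by~\eqref{Eqn:Id2} with $t=(c-1)A$, for which $1+t=cB$,
\begin{align}
    2f(x_\sigma)-2V_N&\leq2\ip{g}{x_\sigma-r_Nx_N}-\|g\|^2\ \leq\ \|x_\sigma-r_Nx_N\|^2\nonumber\\
    &=\|cBu_N-(c-1)Au_0\|^2\nonumber\\
    &=cB\|u_N\|^2-(c-1)A\|u_0\|^2+c(c-1)AB\|u_N-u_0\|^2\ .\label{Eqn:Last}
\end{align}

\subsubsection{Telescoping and Applying Cauchy--Schwarz.}
Summed over $k=0,\dots,N-1$, the first two terms of~\eqref{Eqn:Step} telescope to $cA\|u_0\|^2-cB\|u_N\|^2$. Adding~\eqref{Eqn:Last} and using $u_0=x_0/A$ leaves
\begin{equation}\label{Eqn:Key}
    2f(x_\sigma)\leq\frac{\|x_0\|^2}{A}+c\Big((c-1)AB\|u_N-u_0\|^2-E\Big)\ ,\qquad E=\sum_{k=0}^{N-1}w_k\|u_{k+1}-u_k\|^2\ .
\end{equation}
By Cauchy--Schwarz, $\|u_N-u_0\|^2\leq E\sum_{k=0}^{N-1}1/w_k$. So the term in parentheses is at most $-\psi_N(c)E\leq0$. Applying Cauchy--Schwarz once more, to $x_0=z+(x_0-z)$, we conclude
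\[
    2f(x_\sigma)\leq\frac{\|x_0\|^2}{1+2Nc}\leq\|z\|^2+\frac{\|x_0-z\|^2}{2Nc}=2f(z)+\frac{\|x_0-z\|^2}{2Nc}\ .
\]
This is~\eqref{Eqn:Comparison}.

\subsubsection{Deriving the Rate and Its Tightness.}
Return to general $h$ and $L$, and let $T=2Nhc$. Choose $z=x_\star+(x_0-x_\star)/(T+1)$ in~\eqref{Eqn:Comparison}. Since $f(z)-f(x_\star)\leq\frac L2\|z-x_\star\|^2$ by~\eqref{Eqn:Smooth},
\[
    f(x_\sigma)-f(x_\star)\leq\frac L2\cdot\frac{D^2}{(T+1)^2}+\frac L{2T}\cdot\frac{T^2D^2}{(T+1)^2}=\frac{LD^2}{2(T+1)}\ ,
\]
which is~\eqref{Eqn:Rate}. Equality is attained by the Huber instance of~\cite{DT,LG}: on $\R$, take $x_0=D$, $\eta=D/(T+1)$, and
\[
    f(x)=\begin{cases}\frac L2x^2&\text{if }|x|\leq\eta\\ L\eta|x|-\frac L2\eta^2&\text{otherwise}\ .\end{cases}
\]
Here $x_k=D-kh\eta\geq\eta$ for all $k\leq N$. Thus $x_\sigma=(T/2+1)\eta$, and the objective gap is $L\eta^2(T+1)/2=LD^2/(2(T+1))$. \qed

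\subsubsection{Remarks on the Proof.}
The scaling $A-k$ is read off from the Huber instance, which for $h=1$ has $x_k=(A-k)\eta$ and hence constant $u_k$. Dividing by an extremal sequence to expose squared differences is the classical ground state substitution for tridiagonal quadratic forms; see, e.g.,~\cite{FSW}. Inequality~\eqref{Eqn:Key} then explains $\psi_N$. Any movement of $u_k$ during the run improves the bound through $E$, whereas extrapolation worsens it only through the net movement $u_N-u_0$. Since $w_k$ is of order $(k+1)N$, comparing the two produces a harmonic sum, which is the source of the logarithm in $\cCrit$.

The free point $z$ is what makes the reduction to $h=1$ lossless. Applying the $h=1$ case of~\eqref{Eqn:Rate} with smoothness constant $L/h$ would only give the denominator $4Nhc+2h$. Passing through~\eqref{Eqn:Comparison} lets us use the true constant $L$ at the end. The minimum over $z$ of the right side of~\eqref{Eqn:Comparison} is a Moreau envelope of $f$ at $x_0$. For $c=1$ it is the envelope used in~\cite{CR}, and we claim no novelty for that case.

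{\small
\begin{thebibliography}{10}

\bibitem{LG}
Alan Luner and Benjamin Grimmer.
\newblock On averaging and extrapolation for gradient descent.
\newblock {\em Mathematics of Operations Research}, doi:10.1287/moor.2024.0449. Numbering follows arXiv:2402.12493.

\bibitem{DT}
Yoel Drori and Marc Teboulle.
\newblock Performance of first-order methods for smooth convex minimization: A novel approach.
\newblock {\em Mathematical Programming}, 145:451--482, 2014.

\bibitem{TV}
Marc Teboulle and Yakov Vaisbourd.
\newblock An elementary approach to tight worst case complexity analysis of gradient based methods.
\newblock {\em Mathematical Programming}, 201:63--96, 2023.

\bibitem{Yoon}
TaeHo Yoon, Jaewook~J. Suh, Edward Duc~Hien Nguyen, Bicheng Ying, and Shiqian Ma.
\newblock Toward a systematic understanding and interactive search of {L}yapunov-style proofs in optimization.
\newblock {\em arXiv:2606.26077}, 2026.

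\bibitem{Simple}
Daniel Berg~Thomsen, Manu Upadhyaya, Baptiste Goujaud, Aymeric Dieuleveut, and Adrien Taylor.
\newblock Finding simple proofs for first-order optimization.
\newblock {\em arXiv:2607.08753}, 2026.

\bibitem{CR}
Laurent Condat and Peter Richt\'arik.
\newblock Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent.
\newblock {\em arXiv:2611.32428}, 2026.

\bibitem{Liu}
Kang Liu.
\newblock Terminal and periodic extrapolation in gradient descent.
\newblock {\em arXiv:2612.21818}, 2026.

\bibitem{Nesterov}
Yurii Nesterov.
\newblock {\em Introductory Lectures on Convex Optimization: A Basic Course}.
\newblock Kluwer, 2004.

\bibitem{Kim}
Jungbin Kim.
\newblock A proof of the exact convergence rate of gradient descent.
\newblock {\em arXiv:2412.04427}, 2024.

\bibitem{FSW}
Rupert~L. Frank, Barry Simon, and Timo Weidl.
\newblock Eigenvalue bounds for perturbations of {S}chr\"odinger operators and {J}acobi matrices with regular ground states.
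\newblock {\em Communications in Mathematical Physics}, 282:199--208, 2008.

\end{thebibliography}
}

\appendix
\section{Proofs of the Supplementary Results}

\subsection{Proof of Proposition~\ref{Prop:Size}}\label{App:Size}
For $c\geq1$, let $S(c)=\sum_{k=0}^{N-1}A/w_k$, so that
\[
    \psi_N(c)=1-(c-1)\big(2N(c-1)+1\big)S(c)\ .
\]
Since $w_k=(2k+1)A-2k(k+1)$ and $A\geq2(k+1)$, we have $(k+1)A\leq w_k\leq(2k+1)A$. It follows that
\[
    \frac1{2k+1}\leq\frac A{w_k}\leq\frac1{k+1}\qquad\text{and}\qquad\frac A{w_k}-\frac1{2k+1}=\frac{2k(k+1)}{(2k+1)w_k}\leq\frac1A\leq\frac1{2N}\ .
\]
Summing gives $J_N\leq S(c)\leq\min\{H_N,J_N+\frac12\}$. With $S=S(\cCrit)$, the equation $\psi_N(\cCrit)=0$ is a quadratic in $\cCrit-1$ whose positive solution gives~\eqref{Eqn:cCrit}. The limit follows since $J_N=\frac12\log N+O(1)$. Lastly, for $N\geq2$ and $c=1+1/(4\sqrt{N\log N})$, the bounds $H_N\leq1+\log N$ and $\log N\leq N$ give
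\[
    1-\psi_N(c)\leq\left(\frac1{8\log N}+\frac1{4\sqrt{N\log N}}\right)(1+\log N)\leq\frac38\left(1+\frac1{\log2}\right)<1\ .
\]
Hence $c<\cCrit$. \qed

\medskip
Since $2J_N\geq H_N+1$, we also have $(N+\frac13)H_N<2NS<(2N+1)H_N$. With the standard estimates of $H_N$, this recovers the bounds $c_\ell<\cCrit<c_u$ of \cite[Section 4.1]{LG}.

\subsection{Proof of Proposition~\ref{Prop:Sharp}}\label{App:Sharp}
We construct an instance with equality in~\eqref{Eqn:Key} and near equality in the Cauchy--Schwarz step. Its gradient is the projection onto a polygon, a type of function that Liu \cite[Section 4.2]{Liu} used for the corresponding question about the gradient norm.

\paragraph{The trajectory.}
Let $t_k=\sum_{i<k}1/w_i$ and $u_k=(p_k,\varepsilon t_k)\in\R^2$ for $k=0,\dots,N$, where $p_0=1$ and the numbers $p_1,\dots,p_N$ and $\varepsilon>0$ are to be chosen. Define $x_k=(A-k)u_k$, define $x_\sigma$ by~\eqref{Eqn:Extrap}, and set
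\[
    g_k=x_k-x_{k+1}\quad(k<N)\ ,\qquad g_N=x_\sigma-r_Nx_N=u_N+(c-1)A(u_N-u_0)\ .
\]
In terms of the increments $d_k=u_{k+1}-u_k$,
\begin{equation}\label{Eqn:Edges}
    g_k-g_{k-1}=\begin{cases}(A-k+1)d_{k-1}-(A-k-1)d_k&\text{if }1\leq k<N\\[2pt]
    (A-N+1)d_{N-1}+(c-1)A\sum_{i<N}d_i&\text{if }k=N\ .\end{cases}
\end{equation}
We choose $p=(p_1,\dots,p_N)$ so that
\begin{equation}\label{Eqn:Orth}
    \ip{g_k-g_{k-1}}{u_k}=0\qquad k=1,\dots,N\ .
\end{equation}
These equations are polynomial in $p$ and $\varepsilon^2$, and they hold at $p=(1,\dots,1)$, $\varepsilon=0$. Their derivative in $p$ at that point is the linear map given by the first coordinates of~\eqref{Eqn:Edges}. This map is injective: for an element of its kernel, the first $N-1$ equations make every increment a positive multiple of the first one, and the last equation then makes them all zero. By the implicit function theorem,~\eqref{Eqn:Orth} has a solution with $p_k=1+O(\varepsilon^2)$ for all small $\varepsilon$.

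\paragraph{The function.}
For small $\varepsilon>0$, the slopes $s_k=\varepsilon t_k/p_k$ are strictly increasing in $k$. The second coordinate of $d_k$ is $\varepsilon/w_k$, and $w_k-w_{k-1}=2A-4k>0$, so each vector in~\eqref{Eqn:Edges} has positive second coordinate. By~\eqref{Eqn:Orth}, $g_k-g_{k-1}$ is then a positive multiple of $(-s_k,1)$. Thus $\ip{g_k-g_{k-1}}{x_j}$ has the sign of $j-k$, and for $1\leq j\leq N$ the quantity $\ip{g_k}{x_j}$ is largest at $k=j-1$ and $k=j$. This largest value is positive, because every $g_k$ and $u_j$ tends to $(1,0)$ as $\varepsilon\to0$. Hence $x_j$ lies in the normal cone of $K=\operatorname{conv}\{0,g_0,\dots,g_N\}$ at both $g_{j-1}$ and $g_j$. Now let
\[
    f(x)=\max_{g\in K}\Big\{\ip gx-\tfrac12\|g\|^2\Big\}\ .
\]
This function is convex, has minimum $f(0)=0$, and has the projection onto $K$ as its gradient, so it is $1$-smooth. Since $x_k-g_k=x_{k+1}$ for $k<N$ and $x_\sigma-g_N=r_Nx_N$, the normal cone property gives $\nabla f(x_k)=g_k$ for $k<N$ and $\nabla f(x_\sigma)=g_N$. In particular, $x_0,\dots,x_N$ are the gradient descent iterates of $f$ with $h=1$.

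\paragraph{The objective gap.}
This $f$ satisfies $f^+(x)=\ip{\nabla f(x)}{x^+}$. By~\eqref{Eqn:Orth}, $V_k=r_k\ip{g_{k-1}}{x_k}=r_k\ip{g_k}{x_k}$ for $1\leq k\leq N$, and so $f(x_\sigma)=V_N+\frac12\|g_N\|^2$. Therefore~\eqref{Eqn:Step} and~\eqref{Eqn:Last} hold with equality, as does their sum~\eqref{Eqn:Key}. Finally, $\|u_N-u_0\|^2=\varepsilon^2t_N^2+O(\varepsilon^4)$ and $E=\varepsilon^2t_N+O(\varepsilon^4)$, which gives
\[
    2f(x_\sigma)-\frac{\|x_0\|^2}{2Nc+1}=-c\,t_N\,\psi_N(c)\,\varepsilon^2+O(\varepsilon^4)\ .
\]
Since $\psi_N(c)<0$, the right side is positive for small $\varepsilon$, so~\eqref{Eqn:Rate} fails with $x_\star=0$. \qed

\end{document}
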